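# The Exact Cost of Greedy Tree Search for Sparse Signal Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree search lets greedy sparse recovery work with fewer measurements. We determine how much search a given saving requires when the sensing matrix is Gaussian. Let the signal have length $N$ and growing sparsity $K=N^{o(1)}$, and let the number of measurements be a fraction $\alpha<1$ of the basis pursuit threshold $2K\ln N$. The optimal cost is $N^{(\kappa(\alpha)+o(1))K}$, where $\kappa(\alpha)=1-\alpha+\alpha\ln\alpha$ for $\alpha\ge1/2$ and $\kappa(\alpha)=1/2-\alpha\ln2$ for $\alpha\le1/2$. A search that matches two pruned trees against each other attains this cost for arbitrary amplitudes. The matching lower bound is unconditional. It holds for every shallow composition of greedy loops with arbitrary scoring rules, a class that includes bounded-depth Boolean circuits. Below this cost, such an algorithm cannot even pre-select a short list containing a fixed fraction of the support. With noise, we obtain the exact exponent for signals of equal magnitudes when $\alpha\ge1/2$.

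## I. INTRODUCTION

Compressive sensing seeks a $K$-sparse vector $\mathbf x\in\mathbb R^N$ from $M$ measurements $\mathbf y=\mathbf{\Phi x}$. For Gaussian $\mathbf\Phi$ and $K=N^{o(1)}$, basis pursuit needs about $2K\ln N$ measurements [4]. Exhaustive search needs far fewer, even with some noise [5], but it examines about $N^K$ supports.

Tree search lies between these extremes. Examples are A\*OMP [3], multipath matching pursuit (MMP) [2], and the matching pursuit with a tree pruning (TMP) of Lee, Kwon, Choi and Shim [1]. TMP pre-selects a list of columns and grows *causal* paths inside it. It judges each path after completing it with a *noncausal* set. The gain over ordinary greedy recovery is visible in simulations, and [1] closes by asking for a better tradeoff between complexity and performance.

This paper finds the best tradeoff available to methods of this kind. Write $M\sim2\alpha K\ln N$, and put
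$$g(s)=s+\alpha\ln(1-s),\qquad 
\kappa(\alpha)=\max_{0\le s\le1/2}g(s)=
\begin{cases}\frac12-\alpha\ln2,&0<\alpha\le\frac12,\\[2pt]
1-\alpha+\alpha\ln\alpha,&\frac12\le\alpha\le1,\\[2pt]
0,&\alpha\ge1.\end{cases}\tag{1}$$
For every $\epsilon>0$, a two-sided tree search recovers any given $K$-sparse signal with high probability at cost $N^{(\kappa(\alpha)+\epsilon)K}$ (Theorem 3.7). For $\alpha<1$, no shallow *greedy network* of cost $N^{(\kappa(\alpha)-\epsilon)K}$ does so (Theorem 3.11). Theorem 3.12 treats noisy measurements.

A greedy network is a collection of greedy loops, each of which selects among columns or among the results of earlier loops. The scoring rules are arbitrary. A whole run of orthogonal matching pursuit (OMP) or CoSaMP is a single node, so pre-selection, look-ahead and restarts all fit in constant depth.

Earlier evidence of hardness below $2K\ln N$ comes from the overlap gap property [6], local Markov chains [7] and low-degree tests [8]. There are also conditional lower bounds for worst-case matrices [9] and from lattice problems [10]. These results do not determine the exponent of the cost for Gaussian matrices. To our knowledge, neither (1) nor a lower bound of order $N^{\Omega(K)}$ for bounded-depth circuits was known for this problem.

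The lower bound builds on Rossman's method for the clique problem [11], [12], which studies the first gate that depends on a large part of a planted structure. Related circuit bounds concern planted clique [13], $k$-SUM and $k$-XOR [14], including their planted versions [15], and hypercliques, for which [16] uses a Fourier form of the method. In a planted zero sum, proper subsets of the planted entries carry no information. Here every subset is correlated with $\mathbf y$, and a gate that joins two partial solutions can jump over the most expensive layer of the tree. Counting partial solutions alone then gives a smaller exponent than (1).

Our main step shows that no such jump saves anything. It uses Gaussian hypercontractivity, in the spirit of lower bounds for locality-sensitive hashing [20]. We also extend the switching lemma [17]–[19] to entire greedy loops. A single such loop resembles a priority algorithm [21]. The upper bound uses a metric of Fano type [25], meet-in-the-middle [23] and random hyperplane hashing [24]. Pruning tuples of random vectors by their inner products is familiar from tuple lattice sieving [22].

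Section II describes the algorithm. Section III proves the upper and lower bounds. Section IV discusses their consequences and limits, and Section V concludes. The lemmas are proved in the appendices.

## II. TWO-SIDED TREE SEARCH

Let $\mathbf y=\mathbf{\Phi x}+\mathbf v$, where $\mathbf\Phi\in\mathbb R^{M\times N}$ has independent $\mathcal N(0,1)$ entries and $\mathbf v\sim\mathcal N(0,\sigma^2\mathbf I)$ is independent of $\mathbf\Phi$. The support $T$ of $\mathbf x$ has size $K$. We consider two settings.

- In the *noiseless* setting, $\sigma=0$ and the nonzero entries are arbitrary.
- In the *noisy* setting, the nonzero entries are $\pm1$ and $\mathrm{SNR}=K/\sigma^2$ is a positive constant.

Put $\bar K=K+\sigma^2$ and $L=\ln N$. Throughout,
$$K\to\infty,\qquad \ln K=o(L),\qquad \frac{M}{2\bar KL}\to\alpha\in(0,\infty).\tag{2}$$
Thus $M=\Theta(KL)$, and factors such as $4^K$ and $M^K$ are $e^{o(M)}=N^{o(K)}$. We abbreviate "with probability $1-o(1)$" to w.h.p.

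For an index set $\Lambda$, let $\mathbf r_\Lambda$ be the residual of the least squares fit of $\mathbf y$ by $\mathbf\Phi_\Lambda$, and let $J(\Lambda)=\|\mathbf r_\Lambda\|_2$. Sets of different sizes are compared by
$$\Pi(\Lambda)=|\Lambda|L+M'\ln J(\Lambda),\qquad M'=M-K-4,$$
with $\ln0=-\infty$. Fix $0<\epsilon\le\min\{\alpha,1\}/5$, and set $b=\lceil\epsilon K\rceil$ and $w=\lceil N^{\epsilon K}\rceil$.

### A. Tree Search with Random Pruning

The procedure $\mathrm{Tree}(\Lambda_0,j)$ starts from a root $\Lambda_0$ and adds $j$ indices. Each layer adds $b$ indices, except that the last may add fewer. There are at most $\lceil1/\epsilon\rceil$ layers.

In a layer, every surviving path is extended by every possible batch of new indices. Each child is sent independently to one of $W$ buckets, chosen uniformly. Each bucket keeps one child of smallest $J$. The procedure returns the survivors of the last layer, or the root if $j=0$.

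### B. Noncausal Sets from a Second Tree

Let $k=K-|\Lambda_0|$. We complete a survivor $\Lambda_1$ of $\mathrm{Tree}(\Lambda_0,\lceil k/2\rceil)$ by looking up a survivor $\Lambda_2$ of $\mathrm{Tree}(\Lambda_0,\lfloor k/2\rfloor)$ that explains its residual.

Draw a standard Gaussian matrix $\mathbf G\in\mathbb R^{\ell\times M}$ with $\ell=\lceil4\pi e^{1/\alpha}KL\rceil$. Give the paths on the two sides the keys
$$\operatorname{sign}(\mathbf G\mathbf r_{\Lambda_1})\qquad\text{and}\qquad\operatorname{sign}\big(\mathbf G(\mathbf r_{\Lambda_0}-\mathbf r_{\Lambda_2})\big).$$
For each key that occurs on both sides, report $\Lambda_1\cup\Lambda_2$ for one pair with that key. *Matching* consists of $w$ independent repetitions of this step. Table I gives the full algorithm, in which all candidates have size at most $K$.

**TABLE I. The two-sided tree search**

> **Input:** $\mathbf y,\mathbf\Phi,K,\epsilon$.
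>
> **Initialization:** $\Theta=\emptyset$ and $W=\lceil N^{(\kappa(\alpha)+5\epsilon)K}\rceil$.
>
> **Repeat** the following stage $\lceil1/\epsilon\rceil$ times.
> 1. List the *roots*: all $\Lambda_0$ with $|\Lambda_0|\le K$ and $|\Lambda_0\setminus\Theta|\le b$.
> 2. For each root, put $k=K-|\Lambda_0|$ and run $\mathrm{Tree}(\Lambda_0,j)$ for $0\le j\le\lceil k/2\rceil$. All survivors are candidates.
> 3. For each root, perform matching. All reported unions are candidates.
> 4. Add to $\Theta$ the indices of one candidate of smallest $\Pi$.
>
> **Return** the least squares estimate supported on $\Theta$.

## III. PERFORMANCE ANALYSIS

We first define the class of algorithms in which the search is optimal.

**Definition 3.1.** A *greedy network* is a directed acyclic graph with $N$ input nodes, whose values are the columns of $\mathbf\Phi$. Every other node starts with an empty history and performs a prescribed number, at most $R$, of iterations.

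In an iteration, the node scores each predecessor. The score is an arbitrary Borel function of $\mathbf y$, the history, and that predecessor's name and value. The name and value of the predecessor with the smallest score are appended to the history, with ties broken in a fixed order. The value of the node is its final history.

The output is an arbitrary Borel function of $\mathbf y$ and the value of one designated node. The *size* $\Sigma$ is the total number of score evaluations, and the *depth* $d$ is the length of the longest path. The network may be chosen at random, independently of the data. It is *shallow* if
$$d\ln(RM)=o(\ln N).\tag{3}$$

In particular, networks of constant depth with $N^{o(1)}$ iterations per node are shallow. A node can read up to $R$ predecessors in turn, so arbitrary computation on their values is allowed. An AND or OR gate of any fan-in is a node with one iteration. Hence shallow networks include Boolean circuits of depth $o(\ln N/\ln M)$ whose input bits are arbitrary functions of $\mathbf y$ and one column, with size measured in wires.

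We use three standard facts. The first two are in [26, Theorem 6.1 and Example 2.11]. The third is Nelson's hypercontractive inequality [27, Section 11.1].

**Lemma 3.2.**

(a) The singular values of a standard Gaussian $M\times n$ matrix, $n\le M$, lie within $\sqrt n+u$ of $\sqrt M$ with probability at least $1-2e^{-u^2/2}$.

(b) $\Pr(|\chi_M^2-M|>u)\le2e^{-u^2/(8M)}$ for $0\le u\le M$.

(c) Let $\mathbf z_1,\mathbf z_2$ be jointly Gaussian standard vectors with cross-covariance $\rho\mathbf I$. If $p_1,p_2\ge1$ and $(p_1-1)(p_2-1)=\rho^2$, then $\mathbb E[f_1(\mathbf z_1)f_2(\mathbf z_2)]\le\|f_1\|_{p_1}\|f_2\|_{p_2}$.

For $U\subseteq T$, let $E(U)=\|\mathbf x_{T\setminus U}\|_2^2+\sigma^2$ be the unexplained energy.

**Lemma 3.3.** For each fixed $\mathbf x$, the following hold w.h.p., with all error terms uniform in $\mathbf x$ and in $U\subseteq T$.

(a) $J(U)^2=(1+o(1))ME(U)$. In the noiseless setting, also $\|\mathbf r_U-\mathbf\Phi_{T\setminus U}\mathbf x_{T\setminus U}\|_2^2\le o(1)\,ME(U)$.

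(b) $\displaystyle\sum_{|\Lambda|\le K,\ \Lambda\ne T}e^{\Pi(\Lambda\cap T)-\Pi(\Lambda)}\le M^K$.

*Proof:* See Appendix A. ∎

Call an instance *regular* if it has these properties. On regular instances we can tell when a true path escapes pruning.

**Lemma 3.4.** Fix a regular instance and a chain $U_0\subset\dots\subset U_j\subseteq T$ with $|U_i|=|U_0|+i$ and $U_0\ne T$. Let
$$B=\max\{\Pi(U_i)-\Pi(U'):\ i\le j,\ U_0\subseteq U'\subsetneq T,\ |U'|\le|U_i|\}.$$

(a) If $B\le\ln W-\epsilon KL/2$, then $U_j$ survives in $\mathrm{Tree}(U_0,j)$ w.h.p.

(b) If each step of the chain adds a largest remaining entry in magnitude, then $B\le\big(\max_{0\le s\le j/\bar K}g(s)+o(1)\big)\bar KL$.

*Proof:* See Appendix B. ∎

### A. Recovery in the Noiseless Setting

From a true root, the search always finds a much better candidate. One tree suffices if the remaining amplitudes decay quickly, and matching succeeds otherwise.

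**Lemma 3.5.** Fix a regular noiseless instance, and let $U\subsetneq T$ be a root of some stage. W.h.p., that stage produces a candidate $\Lambda$ with $\Pi(\Lambda)\le\Pi(U)-2\epsilon KL$.

*Proof:* See Appendix C. ∎

**Lemma 3.6.** The algorithm uses at most $N^{(\kappa(\alpha)+11\epsilon)K}$ arithmetic operations, comparisons and random draws. It can be implemented, with Lemma 3.5 still valid, as a greedy network of at most this size, with $R\le M$ and depth bounded in terms of $\epsilon$.

*Proof:* See Appendix D. ∎

**Theorem 3.7 (Upper bound).** Assume (2) with $\sigma=0$. For every fixed $K$-sparse $\mathbf x$, the two-sided tree search returns $\mathbf x$ w.h.p., uniformly in $\mathbf x$. Its cost, as a sequential algorithm or as a greedy network of constant depth, is at most $N^{(\kappa(\alpha)+11\epsilon)K}$.

*Proof:* Fix a regular instance and a stage. Let $U$ minimize $\Pi$ among the roots contained in $T$, and let $\Lambda$ be the candidate selected in Step 4. If $U=T$, then $\Lambda=T$, because no other candidate has zero residual.

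Suppose that $U\ne T$ and $\Lambda\ne T$. Lemmas 3.3(b) and 3.5 give, w.h.p.,
$$\Pi(\Lambda\cap T)\le\Pi(\Lambda)+K\ln M<\Pi(U).$$
Thus $\Lambda\cap T$ is not a root, so it has more than $b$ indices outside the current $\Theta$.

Each stage therefore adds either all of $T$ or more than $b$ new true indices. After $\lceil1/\epsilon\rceil$ stages, $T\subseteq\Theta$ and $|\Theta|\le K\lceil1/\epsilon\rceil<M$. Almost surely every $M$ columns are linearly independent, so least squares returns $\mathbf x$. The cost is given by Lemma 3.6. ∎

### B. A Lower Bound on the Search Cost

In this subsection $\mathbf x=\mathbf 1_T$, where $T$ is a uniformly random $K$-set. Noise may be present or absent. Fix a deterministic shallow network of size $\Sigma\le N^{\bar K}$. All estimates are uniform over such networks with given $d$ and $R$, so they also apply to random networks.

*Hybrid matrices.* Let $n=\lfloor N/K\rfloor=N^{1-o(1)}$. We may generate $T$ by choosing $K$ disjoint blocks of $n$ indices at random, and then a uniform index $j_k$ in each block $k\in[K]$. Condition on the blocks.

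Let $\mathbf A$ be a standard Gaussian $M\times N$ matrix and $\mathbf h_1,\dots,\mathbf h_K$ standard Gaussian vectors, all independent. For $U\subseteq[K]$, form $\mathbf\Phi^U$ from $\mathbf A$ by replacing column $j_k$ with $\mathbf h_k$ for each $k\in U$.

Under the law $\mathbb P$, let $\mathbf y=\sum_k\mathbf h_k+\mathbf v$. Then $(\mathbf\Phi^{[K]},\mathbf y)$ is the actual input. Under the law $\mathbb Q$, let $\mathbf y\sim\mathcal N(0,\bar K\mathbf I)$ be independent of everything else.

For $S\subseteq[K]$ with $|S|<\bar K$, the likelihood ratio $d\mathbb P/d\mathbb Q$ of $(\mathbf A,\mathbf y,(j_k)_{k\le K},(\mathbf h_k)_{k\in S})$ is $\mathcal L_S$, where
$$\ln\mathcal L_S=I(|S|)+\frac{\|\mathbf y\|_2^2}{2\bar K}-\frac{\|\mathbf y-\sum_{k\in S}\mathbf h_k\|_2^2}{2(\bar K-|S|)},\qquad I(u)=-\frac M2\ln\Big(1-\frac u{\bar K}\Big).$$
Define
$$\mathcal E_S=\big\{|\ln\mathcal L_S-I(|S|)|\le4\sqrt{KM}\big\},\qquad\Delta(u)=uL-I(u),\tag{4}$$
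and let $\mathcal E$ be the intersection of these events. Lemma 3.2(b) gives $\mathbb P(\mathcal E^c)\le4\cdot2^Ke^{-2K}=o(1)$. Note that $\sqrt{KM}=o(M)$.

*States.* We break the computation into steps that combine two values. State $(i,j)$ of a node consists of its history before iteration $i$, together with the name and value of the best of its first $j$ predecessors in that iteration. There are $\Sigma$ such states. We also count the input nodes as states.

Each non-input state is a function of $\mathbf y$ and at most two earlier states: the preceding state of its node, and the last state of predecessor $j$.

*Active sets.* Let $f_a(U)$ be the value of state $a$ on $(\mathbf\Phi^U,\mathbf y)$. For each value $c$, the map $U\mapsto1\{f_a(U)=c\}$ is a multilinear polynomial in the variables $1\{k\in U\}$. Call $S$ *active at $a$* if its monomial occurs for some $c$, that is, if
$$\sum_{U\subseteq S}(-1)^{|S\setminus U|}1\{f_a(U)=c\}\ne0.\tag{5}$$
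This event depends only on $\mathbf A$, $\mathbf y$ and $(j_k,\mathbf h_k)_{k\in S}$.

Suppose that $a$ is a function of $a_1,a_2$ and $\mathbf y$. Its indicators are sums of products of theirs. Hence every set active at $a$ has the form $S_1\cup S_2$, with $S_i$ active at $a_i$.

For fixed states $a_1,a_2$ and sets $S_1,S_2$, let $\mathcal A_i$ be the event that $S_i$ is active at $a_i$. Under $\mathbb Q$, activity is about as unlikely as guessing the planted positions.

**Lemma 3.8.** Uniformly over states and sets,
$$\mathbb Q(\mathcal A_i)\le N^{-|S_i|}e^{o(M)},\qquad\mathbb Q(\mathcal A_1\cap\mathcal A_2)\le N^{-|S_1\cup S_2|}e^{o(M)}.$$

*Proof:* See Appendix E. ∎

We transfer this estimate to $\mathbb P$ in two ways. The next inequality shows that one of them is always strong enough. It is the source of the value $1/2$ in the lower bound.

**Lemma 3.9.** Let $0<\tau<1/2$, and suppose that $G(u)=\beta u+\ln(1-u)$ is nondecreasing on $[0,\tau]$. If $0\le s,t\le\tau\le s+t$, then
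$$\max\{G(s+t),\ (1-t)G(s)+(1-s)G(t)\}\ge G(\tau).$$

*Proof:* See Appendix F. ∎

**Lemma 3.10 (Cost of crossing a layer).** Let $m<\bar K/2$, and suppose that $\Delta$ is nondecreasing on $[0,m]$. If $|S_1|,|S_2|\le m<|S_1\cup S_2|$, then
$$\mathbb P(\mathcal A_1\cap\mathcal A_2\cap\mathcal E)\le e^{-\Delta(m)+o(M)}.$$

*Proof:* See Appendix G. ∎

**Theorem 3.11 (Lower bound).** Assume (2) with $0<\alpha<1$, in either setting, and let $\mathbf x=\mathbf 1_T$ for a uniformly random $K$-set $T$. Fix $\delta>0$. Suppose that a shallow greedy network of size at most $N^{(\kappa(\alpha)-\delta)\bar K}$ outputs a set $\Theta$ of at most $N^{o(1)}$ indices. Then w.h.p.
$$|\Theta\cap T|\le\frac{CK}{\sqrt{\ln N}},$$
where $C$ depends only on $\alpha$, $\delta$ and the SNR. In particular, the network recovers $T$ with probability $o(1)$. If $K=o(\sqrt{\ln N})$, then w.h.p. its list contains no true index.

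*Proof:* Choose $0<s_0<\min\{1/2,1-\alpha\}$ with $g(s_0)>\kappa(\alpha)-\delta/2$, and put $m=\lfloor s_0\bar K\rfloor$. For some constant $c>0$ and all large $N$,
$$I'(u)\le(1-c)L\quad(0\le u\le m),\qquad\Delta(m)=(g(s_0)+o(1))\bar KL.\tag{6}$$

*Step 1: all active sets are small.* An active set at an input node has size at most one. If some state has an active set larger than $m$, consider the first such state. That set is $S_1\cup S_2$, where $S_1,S_2$ are active at the states feeding it and have size at most $m$. By Lemma 3.10, the probability that this happens anywhere is at most
$$\mathbb P(\mathcal E^c)+\Sigma\,4^Ke^{-\Delta(m)+o(M)}=o(1).$$

*Step 2: success passes to a small hybrid.* Let $q=\lfloor CK/\sqrt L\rfloor+1$. For $Z\subseteq[K]$ with $|Z|=q$, let $\mathcal B(U,Z)$ be the event that the output on $(\mathbf\Phi^U,\mathbf y)$ contains $j_k$ for all $k\in Z$.

On the event of Step 1, the indicator of $\mathcal B(U,Z)$ is a polynomial in $U$ of degree at most $m$. If $|\Theta\cap T|\ge q$, this polynomial is nonzero for some $Z$. Evaluating it at a minimal monomial shows that $\mathcal B(U,Z)$ occurs for some $U$ with $|U|\le m$.

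*Step 3: small hybrids hide the support.* Fix $Z$ and $U$ with $|Z|=q$ and $|U|\le m$. By (4) and (6), on $\mathcal E_U\cap\mathcal E_{U\setminus Z}$ we have
$$\mathcal L_U\le N^{(1-c)q}e^{8\sqrt{KM}}\mathcal L_{U\setminus Z}.$$
Under $\mathbb Q$, the positions $(j_k)_{k\in Z}$ are independent of $(\mathbf\Phi^U,\mathbf y,\mathcal L_{U\setminus Z})$. Indeed, replacing a column in one of these blocks by a fresh Gaussian does not change this joint law. Since $\mathbb E_{\mathbb Q}\mathcal L_{U\setminus Z}=1$,
$$\mathbb P(\mathcal B(U,Z)\cap\mathcal E)\le N^{(1-c)q}e^{8\sqrt{KM}}\Big(\frac{N^{o(1)}}n\Big)^q\le\exp\big(-(c-o(1))CK\sqrt L+8\sqrt{KM}\big).$$
We have $\sqrt{KM}=O(K\sqrt L)$. For large $C$, the sum over the at most $4^K$ pairs $(U,Z)$ therefore tends to zero. ∎

Theorems 3.7 and 3.11 together show that $\kappa(\alpha)$ is the exact exponent of noiseless recovery by shallow greedy networks.

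### C. Recovery in the Noisy Setting

With noise, we assume that $M$ exceeds the capacity bound:
$$\lim\frac{M\ln(1+\mathrm{SNR})}{2KL}>1.\tag{7}$$
For $0<\alpha<1$, put $\kappa_0(\alpha)=\max_{0\le s<1}g(s)=1-\alpha+\alpha\ln\alpha$.

**Theorem 3.12.** Assume (2) and (7) in the noisy setting, with $0<\alpha<1$. Run $\mathrm{Tree}(\emptyset,K)$ with $W=\lceil N^{(\kappa_0(\alpha)+\epsilon)\bar K}\rceil$, and select the survivor of smallest $J$. W.h.p. it equals $T$, so its least squares fit is the oracle estimator. This is a greedy network of constant depth and size at most $N^{(\kappa_0(\alpha)+3\epsilon)\bar K}$.

For $\alpha\ge1/2$ we have $\kappa_0(\alpha)=\kappa(\alpha)$, so this exponent is optimal by Theorem 3.11.

*Proof:* Lemma 3.4 shows that $T$ survives w.h.p. The implementation in Appendix D has size $WN^be^{o(M)}$. It remains to show that $T$ is the unique $K$-set minimizing $J$.

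Let $\hat{\mathbf x}=\mathbf\Phi_T^\dagger\mathbf y$. By Lemma 3.2(a), w.h.p. the singular values of $\mathbf\Phi_T$ are $(1+o(1))\sqrt M$. Given such a $\mathbf\Phi_T$, the entries of $\hat{\mathbf x}-\mathbf x_T$ are centered Gaussians of variance $O(\sigma^2/M)=O(1/L)$. Since $\ln K=o(L)$, they are all $o(1)$ w.h.p. Hence, uniformly over $U\subset T$ with $|T\setminus U|=j\ge1$,
$$J(U)^2=J(T)^2+\min_{\mathbf z}\|\mathbf\Phi_T\hat{\mathbf x}-\mathbf\Phi_U\mathbf z\|_2^2\ge J(T)^2+(1-o(1))Mj.$$
Also $J(T)^2=(1+o(1))M\sigma^2$. Concavity of the logarithm and (7) give, for some $c>0$,
$$\big(J(U)/J(T)\big)^{M'}\ge(1+\mathrm{SNR}-o(1))^{jM'/(2K)}\ge N^{(1+c)j}.$$

Condition on $\mathbf\Phi_T$ and $\mathbf v$. By the moment bound (8) in Appendix A and Markov's inequality, a $K$-set with $j$ false indices has $J(\Lambda)\le J(T)$ with probability at most $M^{j/2}N^{-(1+c)j}$. There are at most $(KN)^j$ such sets, and $\sum_{j\ge1}(K\sqrt M\,N^{-c})^j=o(1)$. ∎

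## IV. DISCUSSIONS

### A. Consequences for Tree Search

Table II compares the exponent attained by one tree with the optimum. Near $\alpha=1$ we have $\kappa(\alpha)\sim(1-\alpha)^2/2$, so the first measurements saved are the cheapest. For $\alpha\ge1/2$, pruning on the causal residual already attains the optimal exponent, and no look-ahead within the model improves it.

**TABLE II. Cost exponents**

| $\alpha$ | 0.9 | 0.75 | 0.5 | 0.25 | 0.1 |
|---|---|---|---|---|---|
| One tree, $\kappa_0$ | 0.005 | 0.034 | 0.153 | 0.403 | 0.670 |
| Optimum, $\kappa$ | 0.005 | 0.034 | 0.153 | 0.327 | 0.431 |

Consider noiseless TMP with a greedily pre-selected list of $N^{o(1)}$ columns. One node performs the pre-selection, one node per causal set computes its completion, and one node selects the best candidate. This network has depth three and size $N^{o(K)}$. It succeeds whenever TMP does, because pruning only discards candidates. Thus TMP cannot lower the constant in $2K\ln N$ for signals with equal entries. The same holds for MMP with $N^{o(1)}$ children per path, using one node for each sequence of child ranks.

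In the noisy setting, (7) reads $\alpha>\mathrm{SNR}/((1+\mathrm{SNR})\ln(1+\mathrm{SNR}))$. This forces $\alpha>1/2$ when $\mathrm{SNR}\le3.9$. At such noise levels, Theorem 3.12 gives the exact exponent throughout the range between the capacity bound and $\alpha=1$.

### B. Scope of the Results

Some restriction such as (3) is necessary when scores are arbitrary. With $R=M$, a network of depth $\lceil\ln N/\ln M\rceil$ and size $O(MN)$ collects the entire matrix at one node.

Theorem 3.11 is not a lower bound for all algorithms. For example, lattice reduction recovers integer signals from noiseless measurements of sufficient precision [28]. All our results are asymptotic and assume $K=N^{o(1)}$. They make no claim about running times at moderate dimensions.

## V. CONCLUSIONS

For Gaussian sensing and $K=N^{o(1)}$, formula (1) is the exact tradeoff between noiseless measurements and search cost in shallow greedy networks. Pre-selecting a fixed fraction of the support has the same exponent as recovering all of it. Two cases remain open. One is polynomial sparsity $K=N^\theta$. The other is constant SNR with $\alpha<1/2$, where under (7) the exponent lies between $\kappa(\alpha)$ and $\kappa_0(\alpha)$.

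## APPENDIX A: PROOF OF LEMMA 3.3

Apply Lemma 3.2(a) to $\mathbf\Phi_T$, with the extra column $\mathbf v/\sigma$ in the noisy setting. Since $K=o(M)$, all singular values are $(1+o(1))\sqrt M$ w.h.p. Minimizing over the coefficients on $U$ gives the first claim of (a).

In the noiseless setting, $\mathbf r_U$ is an orthogonal projection of $\mathbf\Phi_{T\setminus U}\mathbf x_{T\setminus U}$. Both have squared norm $(1+o(1))ME(U)$, so Pythagoras' theorem gives the second claim.

For (b), let $U=\Lambda\cap T$ and $f=|\Lambda\setminus T|\ge1$. Condition on $\mathbf\Phi_T$ and $\mathbf v$. After projecting out $\mathbf\Phi_U$, the false columns span a uniformly random $f$-dimensional subspace of a space of dimension $M-|U|$. Thus $J(\Lambda)^2/J(U)^2$ has the $\mathrm{Beta}(a,f/2)$ law with $a=(M-|\Lambda|)/2$. Therefore
$$\mathbb E\Big(\frac{J(U)}{J(\Lambda)}\Big)^{M'}=\frac{\Gamma(a-M'/2)}{\Gamma(a-M'/2+f/2)}\cdot\frac{\Gamma(a+f/2)}{\Gamma(a)}\le M^{f/2}.\tag{8}$$
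The first ratio is at most one because $a-M'/2\ge2$. The second is bounded using $(\ln\Gamma)'(u)\le\ln u$. The final bound is trivial for $f=0$.

Each summand in (b) thus has mean at most $N^{-f}M^{f/2}$. There are at most $2^KN^f$ sets with $f$ false indices. The sum has mean at most $(K+1)2^KM^{K/2}=o(M^K)$, and Markov's inequality applies. ∎

## APPENDIX B: PROOF OF LEMMA 3.4

(a) Suppose that $U_i$ appears as a child in some layer. Call $\Lambda\ne U_i$ a rival if $\Lambda\supseteq U_0$, $|\Lambda|=|U_i|$ and $J(\Lambda)\le J(U_i)$. Each rival contributes at least $e^{-B}$ to the sum in Lemma 3.3(b). There are therefore at most $M^Ke^B$ rivals.

By induction on the layers, each sequence of batches occurs at most once. A given set thus occurs at most $\lceil1/\epsilon\rceil^K$ times among the children. The probability that a rival enters the bucket of a fixed copy of $U_i$ is at most $e^{B+o(M)}/W=o(1)$. The number of layers is bounded, which proves (a).

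(b) Let $|U'|=|U_{i'}|$ with $i'\le i$, and put $u=i-i'$. The ordering of the chain gives
$$\frac{E(U_i)}{E(U')}\le\frac{E(U_i)}{E(U_{i'})}\le1-\frac u{\bar K}.$$
In the noiseless setting, the second inequality holds because we remove the $u$ largest of at most $K$ energies. In the noisy setting, we remove energy $u$ from a total of at most $\bar K$. By Lemma 3.3(a),
$$\Pi(U_i)-\Pi(U')\le uL+\tfrac{M'}2\ln(1-u/\bar K)+o(M).$$
Maximize over $0\le u\le j$. Since $M'/(2\bar KL)\to\alpha$ and the maximizing $u/\bar K$ stays away from one, (b) follows. ∎

## APPENDIX C: PROOF OF LEMMA 3.5

Put $k=K-|U|$ and $E=E(U)$. Let $e_1\ge\dots\ge e_k$ be the squared entries on $T\setminus U$, and let $U_j$ consist of $U$ and the first $j$ of these indices.

*Case 1: $\Pi(U_j)\le\Pi(U)-2\epsilon KL$ for some $j\le\lceil k/2\rceil$.* By Lemma 3.4, $U_j$ survives w.h.p. It is the required candidate.

*Case 2: there is no such $j$.* By Lemma 3.3(a),
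$$\Pi(U')\ge\Pi(U)-2\epsilon KL-o(M)\quad\text{if }U\subseteq U'\subseteq T,\ |U'\setminus U|\le\lceil k/2\rceil.\tag{9}$$
Taking $U'=U_1$ gives $e_1\le(2\epsilon/\alpha+o(1))E$.

Let $V_1$ and $V_2$ be the indices of odd and even rank in $T\setminus U$. The first $i$ entries of either set have energy at least $iE/k-e_1/2$. For $2i\le k$, this follows from
$$\sum_{l\le i}e_{2l-1}\ge\sum_{l\le i}e_{2l}\ge\frac12\sum_{l\le2i}e_l-\frac{e_1}2.$$
For $2i=k+1$, it follows because $V_1$ has energy at least $E/2$ and $e_1\ge E/k$.

Put $s=i/K\le1/2+o(1)$. Adding these $i$ indices to $U$ increases $\Pi$ by at most
$$\big(s+\alpha\ln(1-s+\epsilon/\alpha)+o(1)\big)KL\le(\kappa(\alpha)+2\epsilon+o(1))KL.$$
Together with (9), this gives $B\le(\kappa(\alpha)+4\epsilon+o(1))KL$ for both chains. By Lemma 3.4(a), $U\cup V_1$ and $U\cup V_2$ survive in their respective trees w.h.p.

By Lemma 3.3(a), both $\mathbf r_{U\cup V_1}$ and $\mathbf r_U-\mathbf r_{U\cup V_2}$ lie within $o(\sqrt{ME})$ of $\mathbf\Phi_{V_2}\mathbf x_{V_2}$. The energy of $V_2$ is at least $(E-e_1)/2\ge E/4$, so the angle between the two vectors is $o(1)$. A random hyperplane separates vectors at angle $\vartheta$ with probability $\vartheta/\pi$. The two keys therefore agree with probability $(1-o(1))^\ell=e^{-o(M)}$ in each repetition. W.h.p. they agree in one of the $w$ repetitions, and some pair is reported.

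It remains to show that every reported pair is good. Put $\theta=e^{-1/\alpha}$, and call a pair bad if $J(\Lambda_1\cup\Lambda_2)>\theta J(U)$. The vector $\mathbf u=\mathbf r_U-\mathbf r_{\Lambda_2}$ lies in the span of $\mathbf\Phi_{\Lambda_2}$. Hence
$$J(\Lambda_1\cup\Lambda_2)\le\operatorname{dist}(\mathbf r_{\Lambda_1},\mathbb R\mathbf u),\qquad\|\mathbf r_{\Lambda_1}\|_2\le J(U).$$
For a bad pair, $\mathbf r_{\Lambda_1}\ne0$, and either $\mathbf u=0$ or the angle between these vectors exceeds $\theta$. Its keys agree with probability at most $(1-\theta/\pi)^\ell\le N^{-4K}$.

There are at most $N^{2K}$ pairs and $N^K$ repetitions, so w.h.p. no bad pair is reported. Every other pair satisfies
$$\Pi(\Lambda_1\cup\Lambda_2)\le\Pi(U)+KL-M'/\alpha\le\Pi(U)-2\epsilon KL.\qquad∎$$

## APPENDIX D: PROOF OF LEMMA 3.6

Since $|\Theta|=O(K)$, there are at most $N^{(\epsilon+o(1))K}$ roots. Each tree costs $WN^be^{o(M)}$ operations. Matching by sorting costs $wWe^{o(M)}$. This proves the sequential bound.

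In the network, values carry the selected columns along with their indices. Use one node for each root, specified by a subset of positions in the list $\Theta$ and at most $b$ further indices. Use one node for each pair of a parent and a batch. Each of these nodes reads at most $b+1$ predecessors. Invalid combinations are treated as empty and always receive the worst score. The bucket assignments are drawn in advance, so a bucket is a node with one iteration. Step 4 needs one selection and one node that appends its result to $\Theta$.

For matching we use randomized routing, as in [29]. Let $c$ be the least integer with $w^c\ge wW$. It is bounded in terms of $\epsilon$. In each repetition, draw a random function $H$ from keys to $[w]^c$, and give each final bucket an independent random starting address in $[w]^c$.

Each of the two trees has a router with levels $0,\dots,c$ and one node per address at each level. A path starts at the address of its bucket. On entering level $i$, it replaces digit $i$ of its address by digit $i$ of $H(\text{key})$. A node above level zero thus has $w$ predecessors. Every router node keeps one of the paths directed to it. A last node at each address reads both routers and reports a pair if the keys agree.

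Two paths with different keys have the same address at a given level with probability $w^{-c}$. So, with probability at least $1-(c+1)/w$, the route of a specified path meets only paths with its own key. The next address is determined by the current address and the key, so a path with that key reaches the destination.

Apply this to the two true paths of Appendix C, in the first repetition where their keys agree. Some pair is reported w.h.p., which is all that the proof uses. Each router has size $O(Ww^3)$. Multiplying by the numbers of repetitions and roots gives $N^{(\kappa(\alpha)+10\epsilon+o(1))K}$. The numbers of stages, layers and levels are bounded. ∎

## APPENDIX E: PROOF OF LEMMA 3.8

*1) A switching lemma for greedy loops.* A $p$-restriction leaves each Boolean variable free with probability $p$ and otherwise fixes it to a uniform bit, independently. Suppose that the predecessors of a node are functions of Boolean variables, computed by decision trees of depth at most $D$. Let $p=1/(17RD)$. We claim that, after a $p$-restriction, any fixed state of the node has a decision tree of depth at most $D$, except with probability $2^{-D}$. The proof adapts Razborov's encoding [18].

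Each leaf of a predecessor's tree is a conjunction of at most $D$ literals. Given the history, sort the leaves of all competing predecessors by score, respecting the tie rule. The first satisfied leaf identifies the winner of the iteration.

Given a restriction $\rho$, evaluate the state as follows. Take the first leaf not falsified by the known bits. If it is already satisfied, record the winner and pass to the next iteration. Otherwise query all its unknown variables, as one group, and repeat.

Suppose that some run makes at least $D$ queries. Take the first such run and cut it off after $D$ queries. Extend $\rho$ to $\rho^*$ by setting each queried variable to agree with the leaf that caused its query. For each query, record:

- the iteration number;
- the position of the variable in the leaf;
- the answer;
- whether the query ends its group.

There are at most $(4RD)^D$ records.

The record and $\rho^*$ determine $\rho$. To see this, replay the run with a working restriction, initially $\rho^*$, in which decoded variables are reset to their recorded answers. The working restriction extends the bits known at the current step, so it falsifies every leaf that the run skips. It does not falsify the leaf that the run takes: that leaf is either already satisfied or causes the next group, whose variables were set to agree with it. We can therefore identify this leaf. The recorded iteration number of the next group tells us which of the two cases holds. In the second case, the record identifies the queried variables. Freeing all $D$ decoded variables recovers $\rho$.

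Since $\Pr(\rho)=\Pr(\rho^*)(2p/(1-p))^D$, the failure probability is at most $(8RDp/(1-p))^D\le2^{-D}$, as claimed.

*2) Application to the network.* Let $\mathbf A^0,\mathbf A^1$ be independent Gaussian matrices, and let $\xi\in\{0,1\}^N$ be uniform. We realize $\mathbb Q$ by taking column $j$ of $\mathbf A$ from $\mathbf A^{\xi_j}$, and taking $\mathbf h_k$ to be the unused column at position $j_k$.

Condition on $\mathbf A^0,\mathbf A^1,\mathbf y$. Every state is now a function of $\xi$, and inserting $\mathbf h_k$ flips bit $j_k$. Input nodes have decision trees of depth one.

Set $D=\lceil\log_2(\Sigma N^{2K})\rceil=O(M)$, and apply the claim once for each level of the network. After a $p^d$-restriction, all states have decision trees of depth at most $D$, except with probability $\Sigma2^{-D}\le N^{-2K}$. We realize this restriction by drawing a free set $F$ independently of $\xi$ and fixing the other bits according to $\xi$.

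*3) Counting.* Call a set $X$ of at most $K$ positions *sensitive* for a state if the alternating sum (5), taken over flips of subsets of $X$ at $\xi$, is nonzero for some value $c$. Let $Y$ be the number of pairs $(X_1,X_2)$ with $X_i$ sensitive for $a_i$.

Suppose that the restricted state has a tree of depth at most $D$, and let $X\subseteq F$ be sensitive. The indicator of some leaf has a nonzero alternating sum. That leaf is reached by flipping a subset of $X$, and its path queries every variable of $X$.

To specify $X$, it suffices to give the steps of this path at which its variables are queried, and to say which of them are flipped. All other answers agree with $\xi$. There are therefore at most $(2D+1)^K$ sensitive subsets of $F$.

Each pair lies in $F$ with probability at least $p^{2dK}$, and there are at most $N^{2K}$ pairs in all. Hence
$$\mathbb EY\le p^{-2dK}\big((2D+1)^{2K}+1\big)=e^{O(dK\ln(RM))}=e^{o(M)},$$
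by (3). The positions $j_k$ are independent of $\mathbf A^0,\mathbf A^1,\mathbf y,\xi$. They produce a given pair, through $X_i=\{j_k:k\in S_i\}$, with probability at most $n^{-|S_1\cup S_2|}$. This proves the second bound. The first is the case of equal states and equal sets. ∎

## APPENDIX F: PROOF OF LEMMA 3.9

Write $H(s,t)=(1-t)G(s)+(1-s)G(t)$, and assume $G(s+t)<G(\tau)$. Let $s'$ be the largest point of $[\tau-t,s]$ with $G(s'+t)=G(\tau)$. Then $G'(s'+t)\le0$.

Concavity gives $G(t)\ge(t/\tau)G(\tau)\ge0$. Since $\tau<1/2$, it follows that $H(\tau,t)\ge G(\tau)$. The function $H(\cdot,t)$ is concave and $s'\le s\le\tau$, so it suffices to show $H(s',t)\ge G(\tau)$. Renaming $s'$ as $s$, we must prove
$$H(s,t)\ge G(s+t),\qquad\text{given } G(s+t)=G(\tau)\text{ and }G'(s+t)\le0.$$

*Case 1: $s+t\le1/2$.* Put $c=1/(1-s-t)$, so that $\beta\le c\le2$. Then
$$\begin{aligned}H(s,t)-G(s+t)&=\ln(1+cst)-t\ln(1-s)-s\ln(1-t)-2\beta st\\&\ge st\Big(c-2st+2+\frac{s+t}2-2\beta\Big)\ge0.\end{aligned}$$
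We used $\ln(1+u)\ge u-u^2/2$, $-\ln(1-u)\ge u+u^2/2$ and $4st\le s+t$.

*Case 2: $s+t>1/2$.* Concavity gives $G(1/2)\ge G(s+t)$. Put $z_1=1-2s$, $z_2=1-2t$, $z=z_1+z_2\in(0,1)$ and $\omega=z_1z_2\le z^2/4$. It suffices to prove
$$(1-z)\big[H(s,t)-G(\tfrac12)\big]+\omega\big[G(s+t)-G(\tfrac12)\big]\ge0,\tag{10}$$
since this implies $H(s,t)\ge G(1/2)$.

The terms in $\beta$ cancel, and the left side of (10) equals $(1-z)V/2+\omega\ln z$, where
$$V=\ln(1+z+\omega)-z\ln2+z_2\ln(1+z_1)+z_1\ln(1+z_2).$$
The trapezoid bound for $\int_z^1du/u$ gives $-2\ln z\le(1-z)(1+1/z)$. It is therefore enough to show $V\ge\omega(1+1/z)$.

From $\ln(1+u)\ge2u/(2+u)$, convexity of $2/(2+u)$ and $1+z+\omega\le(1+z/2)^2$, we obtain
$$V\ge\ln(1+z)-z\ln2+\omega\psi(z),\qquad\psi(z)=\frac8{4+z}+\frac4{(2+z)^2}.$$
The function $\psi$ is convex, with $\psi(1)>2$ and $\psi'(1)<-1/2$. Hence $\psi(z)\ge2+(1-z)/2$. Moreover,
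$$\ln(1+z)-z\ln2=z(1-z)\int_0^1\frac{u\,du}{(1+zu)(1+u)}\ge z(1-z)\frac{1-\ln2}{1+z}\ge\frac{z(1-z)(2-z)}8,$$
because $(1+z)(2-z)\le9/4$ and $1-\ln2>9/32$. The last expression is at least $\omega(1-z)(1/z-1/2)$. Adding the two estimates gives $V\ge2\omega+\omega(1-z)/z=\omega(1+1/z)$. ∎

## APPENDIX G: PROOF OF LEMMA 3.10

Put $S_0=S_1\cap S_2$, $U_i=S_i\setminus S_0$, $K_0=\bar K-|S_0|$ and $\Delta_0=\Delta(|S_0|)$. Set
$$s=\frac{|U_1|}{K_0},\qquad t=\frac{|U_2|}{K_0},\qquad\tau=\frac{m-|S_0|}{K_0},\qquad\beta=\frac{2K_0L}M.$$
Then $\Delta(|S_0|+uK_0)=\Delta_0+\frac M2G(u)$, and the hypotheses of Lemma 3.9 hold.

*First bound.* Change measure by $\mathcal L_{S_1\cup S_2}$. By (4) and Lemma 3.8,
$$\mathbb P(\mathcal A_1\cap\mathcal A_2\cap\mathcal E)\le\exp\big(-\Delta_0-\tfrac M2G(s+t)+o(M)\big).\tag{11}$$

*Second bound.* Let $\mathcal F$ be generated by $\mathbf A$, $\mathbf y$ and $(j_k,\mathbf h_k)_{k\in S_0}$. Put $\mathcal A_i'=\mathcal A_i\cap\mathcal E_{S_i}$ and $\mathbf z_i=\sum_{k\in U_i}\mathbf h_k$.

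Under $\mathbb P$, given $\mathcal F$, the vectors $\mathbf z_1,\mathbf z_2$ are jointly Gaussian. Their covariances are $K_0s(1-s)\mathbf I$ and $K_0t(1-t)\mathbf I$, and their cross-covariance is $-K_0st\,\mathbf I$. Their squared correlation is thus
$$\rho^2=\frac s{1-s}\cdot\frac t{1-t}.$$

Within each group $U_i$, the positions and the deviations of the $\mathbf h_k$ from their average are independent of $\mathcal F$, of both sums, and of the other group. Hence, given $\mathcal F,\mathbf z_1,\mathbf z_2$, the events $\mathcal A_i'$ are independent, with probabilities $f_i(\mathbf z_i)\in[0,1]$.

Standardize the $\mathbf z_i$, and apply Lemma 3.2(c) with $p_1=1/(1-t)$ and $p_2=1/(1-s)$. Since $f_i^{p_i}\le f_i$,
$$\mathbb P(\mathcal A_1'\cap\mathcal A_2'\mid\mathcal F)\le\mathbb P(\mathcal A_1'\mid\mathcal F)^{1-t}\,\mathbb P(\mathcal A_2'\mid\mathcal F)^{1-s}.\tag{12}$$

Let $Z_i=N^{|U_i|}\mathbb Q(\mathcal A_i\mid\mathcal F)$. The conditional likelihood ratio for group $i$ is $\mathcal L_{S_i}/\mathcal L_{S_0}$. On $\mathcal E_{S_0}$, (4) therefore gives
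$$\mathbb P(\mathcal A_1'\mid\mathcal F)\le e^{-\frac M2G(s)+o(M)}Z_1,\qquad\mathbb P(\mathcal A_2'\mid\mathcal F)\le e^{-\frac M2G(t)+o(M)}Z_2.\tag{13}$$
By the weighted arithmetic–geometric mean inequality,
$$Z_1^{1-t}Z_2^{1-s}=Z_1^{s}Z_2^{t}(Z_1Z_2)^{1-s-t}\le Z_1+Z_2+Z_1Z_2.$$
Under $\mathbb Q$, the events $\mathcal A_1,\mathcal A_2$ are independent given $\mathcal F$. By Lemma 3.8, each of the three terms on the right has $\mathbb Q$-mean at most $N^{-|S_0|}e^{o(M)}$. A change of measure by $\mathcal L_{S_0}$ gives
$$\mathbb E_{\mathbb P}\big[1_{\mathcal E_{S_0}}Z_1^{1-t}Z_2^{1-s}\big]\le e^{-\Delta_0+o(M)}.$$
Combining this with (12) and (13), we obtain
$$\mathbb P(\mathcal A_1\cap\mathcal A_2\cap\mathcal E)\le\exp\big(-\Delta_0-\tfrac M2[(1-t)G(s)+(1-s)G(t)]+o(M)\big).\tag{14}$$

By Lemma 3.9, one of (11) and (14) is at most $\exp(-\Delta_0-\frac M2G(\tau)+o(M))=e^{-\Delta(m)+o(M)}$. ∎
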